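# Competing with non-Gaussian linear experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logarithmic loss, the regret of Bayesian Ridge Regression against Gaussian linear experts is half a log-determinant, whatever the inputs and outcomes. We ask which other noise distributions allow a guarantee of this kind, and show that they are exactly those with finite Fisher information. For all of them an online algorithm matches the Gaussian regret up to a factor $1+\epsilon$ and an additive term $\frac n2\ln(1+1/\epsilon)$ in dimension $n$. This term is optimal to within $O(n)$. No Bayesian mixture of the experts has such a guarantee for Laplace noise. We also prove dimension-free bounds for kernels, online for log-concave noise and, when the inputs are known in advance, for all noise of finite information.

## 1 Introduction

In online probabilistic regression a learner sees an input $x_t$, announces a density for the outcome $y_t$, and suffers the logarithmic loss. A linear expert $\theta$ predicts that the outcome will be $\theta'x_t$ plus noise with a fixed density $p$. The data need not follow any expert's model.

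For Gaussian noise, Zhdanov and Vovk (2009) show that the learner can lose exactly $\frac12\ln\det(I+\frac Ja\sum_t x_tx_t')$ more than the best regularized expert. Here $a$ is the regularization parameter and $1/J$ is the noise variance. Nothing is assumed about the data or the number of steps. Their proof evaluates a Gaussian integral, so it is natural to ask which property of the noise is responsible for the result.

The answer is that $J$ is the Fisher information of the noise, and its finiteness is all that is needed. Our main result, Theorem 1, gives the log-determinant guarantee under this assumption alone, and it also covers generalized linear experts. Theorem 2 shows that the assumption is necessary and that Gaussian noise is the easiest among all noises with the same information. Theorem 3 shows that the extra terms in Theorem 1 are unavoidable.

The closest earlier results are those of Kakade and Ng (2004) and Kakade, Seeger and Foster (2005). They prove such bounds for Bayesian mixtures, with $J$ replaced by a uniform bound on the second derivative of the log-likelihood. Among the densities proportional to $e^{-|y|^q}$, their condition admits only $q=2$, whereas ours admits every $q>1/2$. For binary outcomes, Wu et al. (2022) also use a bounded Hessian to obtain regret $\frac n2\ln T$ over $T$ steps.

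Chaining gives the same leading term when the log-likelihood is Lipschitz and the inputs and parameters are bounded (Cesa-Bianchi and Lugosi, 2001; see Liu, Attias and Roy, 2024, for adaptively chosen inputs). The Hellinger-type bounds of Jia, Polyanskiy and Rakhlin (2025) need no Lipschitz condition on the log-likelihood, but they concern finite outcome sets and lose logarithmic factors. Fisher information itself appears in the asymptotic formula of Rissanen (1996), under further regularity conditions, and in average-case bounds such as those of Aras et al. (2019). We know of no earlier bound for all individual sequences that uses only the information.

Section 2 states the main guarantees, and Section 3 shows that Bayesian mixtures cannot achieve them. Section 4 contains the inequality behind our algorithm. Theorem 1 is proved in Section 5 and the lower bounds in Section 6. Section 7 treats Hilbert spaces.

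## 2 The protocol and the main guarantees

Let $p(y\mid\eta)$, $\eta\in\mathbb R$, be probability densities on a $\sigma$-finite measure space $(\Omega,\mu)$. We say that this family has *information at most $J$* if each function $\eta\mapsto p(y\mid\eta)$ is bounded and locally absolutely continuous, and
$$\int\frac{(\partial_\eta p(y\mid\eta))^2}{p(y\mid\eta)}\,\mu(dy)\le J\quad\text{for almost all }\eta\qquad(0/0=0).$$
The *score* $\xi_\eta$ is the random variable $\partial_\eta p/p$ under $p(\cdot\mid\eta)$. Thus $\mathbb E\xi_\eta^2\le J$. By Fubini's theorem $\mathbb E\xi_\eta$ has zero integral over every bounded interval, so it vanishes for almost all $\eta$.

The main example is $p(y\mid\eta)=p(y-\eta)$ for a *noise density* $p$ on $\mathbb R$. In this case $J$ denotes the Fisher information $\int(dp/dy)^2/p$. We use the locally absolutely continuous version of $p$, and put $J=\infty$ if there is none. If $J<\infty$, then $p$ is bounded, because $\int|dp/dy|\le\sqrt J$. We write $\varphi_s$ for the density of $N(0,s)$.

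**Protocol 1.** For $t=1,2,\dots$:

1. Reality chooses $x_t\in\mathbb R^n$.
2. Learner chooses a density $g_t$ on $\Omega$.
3. Reality chooses $y_t\in\Omega$.

Strategies are assumed measurable. The learner's loss is $L_T=-\sum_{t\le T}\ln g_t(y_t)$, and the loss of expert $\theta\in\mathbb R^n$ is $L_T(\theta)=-\sum_{t\le T}\ln p(y_t\mid\theta'x_t)$. Fix $a>0$ and put
$$F_T(\theta)=e^{-L_T(\theta)-a\|\theta\|^2/2},\qquad G_T=\sum_{t\le T}x_tx_t',\qquad D_T=\ln\det\Big(I+\frac JaG_T\Big).$$
The *regret* is
$$R_T=L_T-\inf_\theta\Big(L_T(\theta)+\frac a2\|\theta\|^2\Big),$$
understood as $-\infty$ if every expert has infinite loss. In this notation, Theorem 2 of Zhdanov and Vovk (2009) says that for Gaussian noise Bayesian Ridge Regression satisfies
$$R_T=\tfrac12D_T\quad\text{for all data.}\tag{1}$$

For a continuous function $F\ge0$ on $\mathbb R^n$ and a positive definite matrix $B$, define
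$$W(F,B)=\int_{\mathbb R^n}\sup_\theta F(\theta)\,e^{-\frac12(w-\theta)'B(w-\theta)}\,dw .$$
This is the mass of $F$ after each of its peaks has been widened to a Gaussian bump with precision $B$.

**Algorithm 1.** Use positive definite matrices $B_0\preceq B_1\preceq\cdots$, where $B_t$ may depend on $x_1,\dots,x_t$. At step $t$ predict the density
$$g_t(y)\ \propto\ W\big(\theta\mapsto F_{t-1}(\theta)\,p(y\mid\theta'x_t),\ B_t\big).$$
If $F_{t-1}\equiv0$, predict arbitrarily.

We make no claim of computational efficiency for the algorithms in this paper.

**Theorem 1.** *Let the family have information at most $J\in(0,\infty)$. For all data and all $T$, Algorithm 1 satisfies*
$$R_T\le\frac12\ln\det\Big(I+\frac{B_0}a\Big)+\frac12\ln\frac{\det B_T}{\det B_0}+\frac J2\sum_{t=1}^Tx_t'B_t^{-1}x_t.\tag{2}$$
*In particular, for $\epsilon>0$ the choice $B_t=(aI+JG_t)/\epsilon$ gives*
$$R_T\le\frac{1+\epsilon}2\ln\det\Big(I+\frac Ja\sum_{t=1}^Tx_tx_t'\Big)+\frac n2\ln\Big(1+\frac1\epsilon\Big).\tag{3}$$

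The log-likelihood may be non-concave, non-Lipschitz, or equal to $-\infty$ in places. For example, the theorem covers the asymmetric Laplace noise of quantile regression, the compactly supported density $\frac2\pi\cos^2y$ on $[-\frac\pi2,\frac\pi2]$, and Gaussian experts with mean $\max(\theta'x,0)$.

For bounded inputs the bound takes a familiar form.

**Corollary 1.** *If $T$ and a bound $\|x_t\|\le X$ are known in advance, the learner can ensure*
$$R_T\le\frac n2\ln\Big(1+\frac{JTX^2}{an}\Big)+\frac n2 .$$

*Proof.* Take $B_t=(JTX^2/n)I$ for all $t$ in (2). ∎

When $n$ divides $T$, the first term is the worst case of (1). So the bound exceeds the Gaussian one by only $n/2$.

The parameter $\epsilon$ can be removed without assuming anything about the inputs.

**Corollary 2.** *One strategy satisfies, for all data and all $T$,*
$$R_T\le\frac{D_T}2+\frac n2\ln\Big(2+\frac{D_T}n\Big)+n+2\ln\Big(2+\log_2\Big(1+\frac{D_T}n\Big)\Big).$$
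*Hence $\sup_TR_T<\infty$ if $D_T$ is bounded, and $\limsup_T R_T/D_T\le1/2$ otherwise.*

*Proof.* Take the Bayesian mixture of the strategies in (3) with $\epsilon=2^{-k}$, $k\ge0$, and weights $1/((k+1)(k+2))$. It loses at most $2\ln(k+2)$ more than the $k$th strategy. Choose $k$ with $2^k\le1+D_T/n<2^{k+1}$, so that $\epsilon D_T/2\le n$. ∎

The next theorem is a converse. Together with (3), it shows that the regret can be bounded by a finite function of $G_T$ if and only if the noise has finite Fisher information.

**Theorem 2.** *Let $p$ be any noise density, $G\ne0$ a positive semidefinite matrix, and $r\in\mathbb R$. Suppose that for every finite input sequence with $G_T=G$, known in advance, some strategy ensures $R_T\le r$. Then $J<\infty$ and $r\ge\frac12\ln\det(I+JG/a)$.*

The additive term in (3) cannot be lowered by more than $\frac n2\ln10$.

**Theorem 3.** *For all $n$, $a$ and $\epsilon\in(0,1)$ there is a noise density, a mixture of two centred Gaussians, with the following property. If a strategy in Protocol 1 ensures $R_T\le\frac{1+\epsilon}2D_T+C$ for all data and all $T$, then $C\ge\frac n2\ln\frac1{5\epsilon}$.*

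## 3 The Bayesian Algorithm is not enough

The Bayesian Algorithm with prior $\Pi$ has loss $L_T=-\ln\int e^{-L_T(\theta)}\Pi(d\theta)$ (Zhdanov and Vovk, 2009, Lemma 1). For smooth models other than exponential families, such mixtures can miss the constant term of the minimax regret (Takeuchi and Barron, 1998). Without smoothness they can miss the leading term.

**Proposition 1.** *Let $p(y)=\frac12e^{-|y|}$, so that $J=1$. Let the inputs be the basis vectors $e_1,\dots,e_n$, each repeated $m$ times. For every prior there are outcomes and an expert $\theta_0$ with $\|\theta_0\|\le1$ such that*
$$L_T-L_T(\theta_0)\ge n\ln(m/\sqrt n).$$

*Proof.* For the outcomes $y_t=\theta_0'x_t$ we have
$$e^{L_T(\theta_0)-L_T}=\int e^{-m\|\theta-\theta_0\|_1}\Pi(d\theta).$$
The average of this over $\theta_0\in[-n^{-1/2},n^{-1/2}]^n$ is at most $(2/m)^n(\sqrt n/2)^n=(\sqrt n/m)^n$. ∎

For fixed $n$ the lower bound is $n\ln T-O(1)$, asymptotically twice the bound of Corollary 1. For $n=j^2$ and $m=3j$ it is at least $(T/3)^{2/3}$, whereas Section 7 achieves $O(\sqrt T)$ in any dimension. The cause is that the likelihood can have a very narrow peak, to which a mixture gives too little mass. Algorithm 1 widens such peaks, and we now show that this costs little.

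## 4 The price of one observation

We bound a maximum by a total variation, a device used in hypothesis testing by Davies (1977). A function on an interval is *unimodal* if its upper level sets are intervals.

**Lemma 1.** *Let a family have finite information and score $\xi_\eta$, and let $\Phi>0$ be absolutely continuous on $[\alpha,\beta]$. Then*
$$2\int\max_{\alpha\le\eta\le\beta}\Phi(\eta)p(y\mid\eta)\,\mu(dy)\le\Phi(\alpha)+\Phi(\beta)+\int_\alpha^\beta\Phi(\eta)\,\mathbb E\Big|\frac{\dot\Phi(\eta)}{\Phi(\eta)}+\xi_\eta\Big|\,d\eta ,$$
*where $\dot\Phi$ is the derivative. Equality holds if $\Phi\,p(y\mid\cdot)$ is unimodal for every $y$. If $\Phi>0$ is locally absolutely continuous on $\mathbb R$ and vanishes at $\pm\infty$, both statements hold on $\mathbb R$ without the boundary terms.*

*Proof.* An absolutely continuous function $H$ satisfies $2\max H\le H(\alpha)+H(\beta)+\int_\alpha^\beta|\dot H|$, with equality if it is unimodal. Apply this to $H=\Phi\,p(y\mid\cdot)$ and integrate over $y$, noting that $\dot H=0$ almost everywhere on $\{H=0\}$. The last statement follows by monotone convergence. ∎

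The next lemma is the key step. In the presence of a Gaussian observation, only the variance of the score matters.

**Lemma 2.** *Let the family have information at most $J$. For any $s>0$, points $\eta_1,\dots,\eta_k$ and weights $c_1,\dots,c_k\ge0$,*
$$\iint\max_i c_i\,\varphi_s(w-\eta_i)\,p(y\mid\eta_i)\,dw\,\mu(dy)\le\Big(1+\frac{Js}2\Big)\int\max_i c_i\,\varphi_s(w-\eta_i)\,dw .$$

*Proof.* We may assume that all $c_i>0$. Let $[\alpha,\beta]$ be the convex hull of the points. Let $\psi$ be the least concave function on it with $\psi(\eta_i)\ge\ln c_i-\eta_i^2/(2s)$ for all $i$. It is piecewise linear, and each vertex of its graph is one of the points $(\eta_i,\ln c_i-\eta_i^2/(2s))$.

Put $\Phi(\eta)=e^{\psi(\eta)+\eta^2/(2s)}$, so that $\Phi(\eta_i)\ge c_i$. The function
$$\eta\mapsto\Phi(\eta)\varphi_s(w-\eta)=\varphi_s(w)\,e^{\psi(\eta)+w\eta/s}$$
is unimodal. It attains its maximum at a vertex, so this maximum equals $\max_ic_i\varphi_s(w-\eta_i)$.

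The family $\varphi_s(w-\eta)$ has score $Z\sim N(0,1/s)$. Put $h(m)=\mathbb E|m+Z|$ and $m_\eta=\dot\Phi(\eta)/\Phi(\eta)$. The equality case of Lemma 1 gives
$$2\int\max_ic_i\varphi_s(w-\eta_i)\,dw=\Phi(\alpha)+\Phi(\beta)+\int_\alpha^\beta\Phi(\eta)\,h(m_\eta)\,d\eta.\tag{4}$$
The product family $\varphi_s(w-\eta)p(y\mid\eta)$ has score $Z+\xi_\eta$, with independent summands. By Lemma 1, twice the left-hand side of the claimed inequality is at most
$$\Phi(\alpha)+\Phi(\beta)+\int_\alpha^\beta\Phi(\eta)\,\mathbb Eh(m_\eta+\xi_\eta)\,d\eta.\tag{5}$$

The second derivative of $h$ is $2\varphi_{1/s}\le\sqrt{2s/\pi}$, while $\min h=h(0)=\sqrt{2/(\pi s)}$. So the second derivative never exceeds $s\min h$. Since $\mathbb E\xi_\eta=0$ and $\mathbb E\xi_\eta^2\le J$, Taylor's formula yields
$$\mathbb Eh(m+\xi_\eta)\le h(m)+\frac{Js}2\min h\le\Big(1+\frac{Js}2\Big)h(m)$$
for almost all $\eta$. Comparing (5) with (4) finishes the proof. ∎

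An expert's prediction depends on only one linear form of $\theta$, so this one-dimensional inequality suffices in any dimension.

**Lemma 3.** *For every continuous $F\ge0$, positive definite $B$ and $x\in\mathbb R^n$,*
$$\int W\big(\theta\mapsto F(\theta)p(y\mid\theta'x),\,B\big)\,\mu(dy)\le\Big(1+\frac J2\,x'B^{-1}x\Big)W(F,B).$$

*Proof.* The case $x=0$ is trivial. Otherwise let $s=x'B^{-1}x$, and let $O$ be an orthogonal matrix with first row $(B^{-1/2}x)'/\sqrt s$. Apply the map $\operatorname{diag}(\sqrt s,1,\dots,1)\,OB^{1/2}$ to both $\theta$ and $w$. In the new coordinates $\theta'x$ becomes $\theta_1$, and the quadratic form becomes
$$\frac{(w_1-\theta_1)^2}s+\sum_{j\ge2}(w_j-\theta_j)^2 .$$
The Jacobian is the same on both sides of the inequality.

Restrict both suprema to a finite set $\{\theta^{(1)},\dots,\theta^{(k)}\}$. For fixed $w_2,\dots,w_n$ apply Lemma 2 with
$$\eta_i=\theta_1^{(i)},\qquad c_i=F(\theta^{(i)})\exp\Big(-\frac12\sum_{j\ge2}\big(w_j-\theta_j^{(i)}\big)^2\Big),$$
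and integrate over $w_2,\dots,w_n$. Now let the finite set increase to a dense set. The claim follows from continuity in $\theta$ and monotone convergence. ∎

*Remark 1.* When $F$ is the indicator of a convex body, $W$ is a rescaled Wills functional. Mourtada (2023) identified the logarithm of that functional with the minimax regret against Gaussian experts. The volume of an inflated set also serves as a potential in contextual search (Liu, Paes Leme and Schneider, 2021). Lemma 3 is what lets a Gaussian inflation control non-Gaussian observations.

## 5 Proof of Theorem 1

We may assume $F_T\not\equiv0$. Put $W_t=W(F_t,B_t)$. These numbers are positive, and they are finite because $F_t$ is at most a constant multiple of $F_0$. Let $N_t$ be the normalizing constant of $g_t$, so that $g_t(y_t)=W_t/N_t$. Exchanging the supremum with the integral over $y$ shows that $N_t\ge W(F_{t-1},B_t)>0$.

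By Lemma 3 and $B_t\succeq B_{t-1}$,
$$N_t\le\Big(1+\frac J2x_t'B_t^{-1}x_t\Big)W(F_{t-1},B_t)\le\exp\Big(\frac J2x_t'B_t^{-1}x_t\Big)W_{t-1}.$$
Multiplying over $t$ gives
$$L_T\le\ln W_0-\ln W_T+\frac J2\sum_{t=1}^Tx_t'B_t^{-1}x_t.$$
The integrand of $W_0$ is $\exp(-\frac12w'(a^{-1}I+B_0^{-1})^{-1}w)$, and that of $W_T$ is at least the bump centred at any single $\theta$. Therefore
$$W_0=(2\pi)^{n/2}\sqrt{\frac{\det(I+B_0/a)}{\det B_0}},\qquad W_T\ge\frac{(2\pi)^{n/2}}{\sqrt{\det B_T}}\,\sup_\theta F_T(\theta).$$
Since $R_T=L_T+\ln\sup F_T$, this proves (2).

For (3), let $A_t=aI+JG_t$ and $B_t=A_t/\epsilon$. The first two terms of (2) are $\frac n2\ln(1+1/\epsilon)$ and $D_T/2$. By the matrix determinant lemma,
$$Jx_t'A_t^{-1}x_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}},$$
so the third term is at most $\epsilon D_T/2$. ∎

## 6 Proofs of the lower bounds

Both proofs use the observation of Shtarkov (1987): the product $\prod_tg_t(y_t)$ is a probability density, and $R_T\le r$ means that it dominates $e^{-r}\sup F_T$.

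*Proof of Theorem 2.* Write $G=\sum_{i=1}^nv_iv_i'$ with $v_1\ne0$, and use each input $v_i/\sqrt m$ exactly $m$ times. Let $P_\theta$ be the joint density of the outcomes according to expert $\theta$. For every $m$ and every finite set $\Theta_0$,
$$e^r\ge\int\max_{\theta\in\Theta_0}e^{-a\|\theta\|^2/2}P_\theta .\tag{6}$$

Let $u=\sqrt p$, with Fourier transform $\hat u$, and suppose that $\int\omega^2|\hat u(\omega)|^2d\omega=\infty$. By Plancherel's theorem and Fatou's lemma, $\|u(\cdot-h)-u\|_2^2/h^2\to\infty$ as $h\to0$. Let $\Theta_0$ consist of $k$ distinct multiples of $v_1$ in the unit ball. For two of them, $\theta$ and $\tilde\theta$, put $h=(\theta-\tilde\theta)'v_1/\sqrt m$. Then
$$\int\min(P_\theta,P_{\tilde\theta})\le\int\sqrt{P_\theta P_{\tilde\theta}}\le\Big(1-\tfrac12\|u(\cdot-h)-u\|_2^2\Big)^m\to0\qquad(m\to\infty).$$
A maximum of non-negative numbers is at least their sum minus the sum of their pairwise minima. So (6) gives $e^r\ge ke^{-a/2}$ for every $k$, which is impossible.

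Hence $u$ belongs to the Sobolev space $H^1(\mathbb R)$. It follows that $J=4\|\dot u\|_2^2<\infty$ and that the location family is differentiable in quadratic mean. By Theorem 7.2 of van der Vaart (1998), for independent $y_j\sim p$ with scores $\xi_j$ and any fixed $b$,
$$\sum_{j=1}^m\ln\frac{p(y_j-b/\sqrt m)}{p(y_j)}=\frac b{\sqrt m}\sum_{j=1}^m\xi_j-\frac{Jb^2}2+o_P(1).$$
Apply this to each block with $b=\theta'v_i$. Under $P_0$, the variables $\ln(P_\theta/P_0)$, $\theta\in\Theta_0$, converge jointly in law to $\theta'\Delta-\frac J2\theta'G\theta$, where $\Delta\sim N(0,JG)$. Use Fatou's lemma in (6), and then let $\Theta_0$ increase to a dense set. This gives
$$e^r\ge\mathbb E\exp\Big(\tfrac12\Delta'(aI+JG)^{-1}\Delta\Big)=\sqrt{\det(I+JG/a)}.\qquad∎$$

*Proof of Theorem 3.* Let $p=(1-\epsilon)\varphi_{\tau^2}+\epsilon\varphi_\epsilon$, where $\tau$ will be large. Fisher information is convex in the density, so $J\le1+\tau^{-2}$.

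Reality treats the coordinates $i=1,\dots,n$ in turn. For coordinate $i$ she presents the inputs $\sqrt{a2^{j-1}}\,e_i$, $j=1,2,\dots$, until an outcome falls in $[-\sqrt\tau,\sqrt\tau]$, say at $j=k_i$. Let $E_k$ be the set of outcome sequences, of length $T=\sum_ik_i$, that produce $k=(k_1,\dots,k_n)$. On $E_k$,
$$e^{D_T}=\prod_i\big(1+J(2^{k_i}-1)\big)\le(1+\tau^{-2})^n\,2^{T}.$$
The sets $E_k$ describe disjoint events, so the learner gives them total probability at most $1$. The assumed guarantee therefore implies
$$e^C\ge(1+\tau^{-2})^{-n}\sum_k2^{-(1+\epsilon)\sum_ik_i/2}\int_{E_k}\sup_\theta F_T(\theta)\,dy.\tag{7}$$

Each integral is a product over $i$. In the $i$th factor restrict the supremum to $|\theta_i|\le M$. Keep only the wide component of $p$ at the first $k_i-1$ steps and only the narrow component at the last. For any fixed $b$,
$$\int_{|y|>\sqrt\tau}\ \inf_{|\eta|\le b}\varphi_{\tau^2}(y-\eta)\,dy\to1\qquad(\tau\to\infty).$$
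Also $\int\sup_\theta e^{-a\theta^2/2}\varphi_\epsilon(y-\theta x)\,dy=\sqrt{1+x^2/(a\epsilon)}$. Letting $\tau\to\infty$ and then $M\to\infty$, we see that the lower limit of the $i$th factor is at least
$$\epsilon(1-\epsilon)^{k_i-1}\sqrt{2^{k_i-1}/\epsilon}.$$

Let $\nu$ be geometric on $\{1,2,\dots\}$ with mean $1/\epsilon$. By Fatou's lemma and Jensen's inequality, the lower limit of the right-hand side of (7) is at least
$$\Big((2\epsilon)^{-1/2}\,\mathbb E\,2^{-\epsilon\nu/2}\Big)^n\ge(4\epsilon)^{-n/2}.$$
That side does not depend on the strategy, and it exceeds $(5\epsilon)^{-n/2}$ for large $\tau$. ∎

## 7 Kernelized experts

Let $\mathcal F$ be a reproducing kernel Hilbert space with kernel $\mathcal K$, and let $\mathbf K_T=(\mathcal K(x_i,x_j))_{i,j\le T}$. Expert $f\in\mathcal F$ predicts the density $p(y-f(x_t))$. We define $F_T$ and $R_T$ as before, with the penalty $\frac a2\|f\|^2$.

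The additive term in (3) is now infinite, but for log-concave noise it can be removed. We attach a fictitious Gaussian outcome $z_t$ to each input, maximize over the experts, and integrate the fictitious outcomes out. Averaging over imagined data resembles the random playout of Rakhlin, Shamir and Sridharan (2012), although here the imagined data belong to the past.

**Algorithm 2.** Fix $\lambda>0$ and put
$$V_t(y_1,\dots,y_t)=\int_{\mathbb R^t}\sup_{f\in\mathcal F}F_t(f)\prod_{i\le t}\varphi_{1/\lambda}(z_i-f(x_i))\,dz,\qquad V_0=1.$$
At step $t$ predict $g_t(y)\propto V_t(y_1,\dots,y_{t-1},y)$, or arbitrarily if $F_{t-1}\equiv0$.

In the proofs we fix $T$ and project $f$ onto the span of the functions $\mathcal K(x_t,\cdot)$, $t\le T$. This changes none of the suprema. So we may take $\mathcal F=\mathbb R^n$, and then $\det(I+c\mathbf K_T)=\det(I+cG_T)$.

**Theorem 4.** *Let $p$ be a log-concave noise density with $J<\infty$. For all data and all $T$, Algorithm 2 satisfies*
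$$R_T\le\frac12\Big(1+\frac J\lambda\Big)\ln\det\Big(I+\frac\lambda a\mathbf K_T\Big).$$

*Proof.* We first show that for $s>0$
$$\int\sup_\eta e^{-\eta^2/(2s)}p(y-\eta)\,dy\le1+\frac{Js}2.\tag{8}$$
The law of the score $\xi$ does not depend on $\eta$. Since $\mathbb E\xi=0$, for $m\ne0$ we have
$$\mathbb E|\xi-m|-|m|=2\,\mathbb E\big[(|\xi|-|m|)_+\mathbf 1\{m\xi>0\}\big].$$
This is non-negative, and its integral over $m$ is $\mathbb E\xi^2=J$. By Lemma 1, twice the left-hand side of (8) is at most
$$\int e^{-\eta^2/(2s)}\,\mathbb E\Big|\xi-\frac\eta s\Big|\,d\eta\le\int e^{-\eta^2/(2s)}\frac{|\eta|}s\,d\eta+sJ=2+sJ.$$

Now assume $F_T\not\equiv0$. Fix $t$ and $z_1,\dots,z_{t-1}$, and write
$$e^{-\Psi(\theta)}=F_{t-1}(\theta)\prod_{i<t}\varphi_{1/\lambda}(z_i-\theta'x_i),\qquad C=aI+\lambda G_{t-1},\qquad d_t=x_t'C^{-1}x_t.$$
Suppose $d_t>0$; otherwise (9) below is trivial. The function $\Psi(\theta)-\frac12\theta'C\theta$ is convex, because $p$ is log-concave. If $\hat\theta$ minimizes $\Psi$ and $\eta=(\theta-\hat\theta)'x_t$, then
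$$\Psi(\theta)-\Psi(\hat\theta)\ge\tfrac12(\theta-\hat\theta)'C(\theta-\hat\theta)\ge\frac{\eta^2}{2d_t}.$$
Integrate the integrand of $V_t$ over $y_t$ and $z_t$, shifting both by $\hat\theta'x_t$. The result is at most $e^{-\Psi(\hat\theta)}$ times
$$\iint\sup_\eta e^{-\eta^2/(2d_t)}\varphi_{1/\lambda}(z-\eta)\,p(y-\eta)\,dy\,dz .$$
With $s=d_t/(1+\lambda d_t)$ we have
$$\frac{\eta^2}{d_t}+\lambda(z-\eta)^2=\frac{(\eta-\lambda sz)^2}s+\frac{\lambda z^2}{1+\lambda d_t}.$$
By (8), the double integral is therefore at most $\sqrt{1+\lambda d_t}\,(1+Js/2)$. Moreover $\lambda s\le\ln(1+\lambda d_t)$. Integrating over $z_1,\dots,z_{t-1}$, we obtain
$$\int V_t(y_1,\dots,y_{t-1},y)\,dy\le(1+\lambda d_t)^{(1+J/\lambda)/2}\,V_{t-1}.\tag{9}$$
Thus $L_T\le-\ln V_T+\frac12(1+J/\lambda)\sum_t\ln(1+\lambda d_t)$. Finally, $V_T\ge\sup F_T$ and $\prod_t(1+\lambda d_t)=\det(I+\lambda G_T/a)$. ∎

Any bound on the kernel log-determinant now applies to all such noises. The simplest is the bound by the trace.

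**Corollary 3.** *In the setting of Theorem 4, suppose $\mathcal K(x,x)\le X^2$ and take $a=X\sqrt{(J+\lambda)T}/U$. Then*
$$L_T\le L_T(f)+UX\sqrt{(J+\lambda)T}\quad\text{whenever }\|f\|\le U.$$

*Proof.* The log-determinant is at most $\lambda TX^2/a$, so $L_T-L_T(f)\le aU^2/2+(J+\lambda)TX^2/(2a)$. ∎

*Remark 2.* No dimension-free bound of this form holds for all the families in Theorem 1. Take $p(y\mid\eta)=\varphi_1(y-|\eta|)$ and $n=2^\ell$. Starting from $e_1,\dots,e_n$, Reality pairs up the current vectors in each of $\ell$ rounds. For a pair $u,v$ she presents the input $\delta(u+v)$ and an independent $N(0,1)$ outcome. She replaces the pair by $u+v$ if the outcome is positive and by $u-v$ otherwise.

The final vector $u_*$ has $\|u_*\|^2=n$, and $|u_*'x_t|=\delta2^k\mathbf 1\{y_t>0\}$ for each step $t$ of round $k$. No learner beats the expert $0$ in expectation. Comparing with $\theta=\delta\ell u_*/(a\sqrt{2\pi})$ gives $\mathbb ER_T\ge\delta^2n\ell^2/(4\pi a)-O(\delta^4)$ as $\delta\to0$. On the other hand, $\ln\det(I+\lambda G_T/a)\le\lambda\delta^2n\ell/a$. The ratio is unbounded in $\ell$.

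If the inputs are known in advance, log-concavity is unnecessary and the coefficient is exactly $\frac12$.

**Theorem 5.** *Let $p$ be any noise density with $J<\infty$, and let $x_1,\dots,x_T$ be known in advance. Some strategy satisfies, for all outcomes,*
$$R_T\le\frac12\ln\det\Big(I+\frac{\kappa J}a\mathbf K_T\Big),$$
*where $\kappa=\pi/2$ if $p$ is symmetric and $\kappa=\pi$ in general. The constant $\pi/2$ cannot be lowered.*

*Proof.* Zero inputs may be discarded. For densities $q_1,\dots,q_T$ put
$$S(q_1,\dots,q_T)=\int_{\mathbb R^T}\sup_\theta e^{-a\|\theta\|^2/2}\prod_tq_t(y_t-\theta'x_t)\,dy,$$
and let $S=S(p,\dots,p)$. Predicting with the conditional densities of $\sup F_T/S$ gives regret at most $\ln S$. This is the penalized form of Shtarkov's strategy (see Grünwald, 2007). It remains to bound $S$.

Convolution with a narrow Laplace density preserves symmetry and does not increase $J$, and these convolutions converge to $p$ pointwise. By Fatou's lemma we may therefore assume that $p$ is positive and has a bounded score $\xi$.

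Put $\zeta=\xi$ if $p$ is symmetric. Otherwise put $\zeta=\xi-\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$. Then $\zeta$ is bounded and symmetric, $\frac\pi2\mathbb E\zeta^2\le\kappa J$, and by Jensen's inequality
$$\mathbb E|m+\xi|\le\mathbb E|m+\zeta|\quad\text{for all }m.\tag{10}$$

*Step 1: passing to log-concave noise.* Let $Q$ be a non-increasing function on $(0,1)$ that has the law of $\zeta$ under the uniform measure, and put $\Lambda(v)=\int_0^vQ$. The function $\Lambda$ is Lipschitz, vanishes at $0$ and $1$, and is positive in between. So the solution of $\dot H=\Lambda(H)$, $H(0)=\frac12$, is a distribution function with a positive density $q$, and $\dot q/q=Q(H)$ almost everywhere. Thus $\ln q$ is concave and Lipschitz, and the score of $q$ has the law of $\zeta$.

We claim that for finitely many points $\eta_i$ and weights $c_i>0$,
$$\int\max_ic_i\,p(y-\eta_i)\,dy\le\int M(y)\,dy,\qquad\text{where }M(y)=\max_ic_i\,q(y-\eta_i).\tag{11}$$
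On the convex hull of the points put $\Phi(\eta)=\inf_vM(v)/q(v-\eta)$. Then $\Phi(\eta_i)\ge c_i$, the function $\ln\Phi$ is Lipschitz, and $\max_\eta\Phi(\eta)q(y-\eta)=M(y)$. Since $q$ is log-concave,
$$\Phi(\eta)q(y-\eta)=\inf_vM(v)\frac{q(y-\eta)}{q(v-\eta)}$$
is an infimum of monotone functions of $\eta$, and hence is unimodal. So Lemma 1 is an equality for $q$ and an inequality for $p$, and (10) gives (11).

Apply (11) to one outcome at a time, holding the others fixed. As in Lemma 3, first restrict $\theta$ to a finite set and then pass to the limit. We obtain $S\le S(q,\dots,q)$.

*Step 2: passing to Gaussian noise.* Let $q_2,\dots,q_T$ be positive log-concave densities, and fix $y_2,\dots,y_T$. The function
$$\Phi(\eta)=\sup_{\theta:\ \theta'x_1=\eta}e^{-a\|\theta\|^2/2}\prod_{t\ge2}q_t(y_t-\theta'x_t)$$
is positive and log-concave, and it vanishes at $\pm\infty$. So Lemma 1 on $\mathbb R$ is an equality both for $q$ and for Gaussian noise. If $Z\sim N(0,1)$ and $\sigma\ge0$, then
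$$\tfrac12\big(|m+\sigma|+|m-\sigma|\big)=\max(|m|,\sigma)\le\mathbb E\big|m+\sqrt{\pi/2}\,\sigma Z\big|.$$
Averaging over $\sigma=|\zeta|$ and integrating over $y_2,\dots,y_T$ gives
$$S(q,q_2,\dots,q_T)\le\mathbb E\,S\big(\varphi_{2/(\pi\zeta^2)},q_2,\dots,q_T\big).$$
When $\zeta=0$ the first observation is deleted, in agreement with $\frac12\int|\dot\Phi|=\max\Phi$.

Repeat this for every $t$, with independent copies $\zeta_t$. The resulting Gaussian integral is evaluated by (1), after each observation is rescaled to unit variance. Hence
$$S\le\mathbb E\sqrt{\det\Big(I+\frac\pi{2a}\sum_t\zeta_t^2x_tx_t'\Big)}\le\sqrt{\det\Big(I+\frac{\kappa J}aG_T\Big)}.$$
The second inequality uses Jensen's inequality and the fact that the determinant is affine in each $\zeta_t^2$.

*Sharpness.* Take $p(y)=\frac12e^{-|y|}$ and $n=T=1$. Choosing $\theta=y/x_1$ gives $S\ge\sqrt{\pi x_1^2/(2a)}$, and every strategy has worst-case regret at least $\ln S$. Now let $x_1\to\infty$. ∎

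Step 1 is in the spirit of Lehmann's (1988) comparison of location experiments. For Laplace noise, the limit $a\to0$ of our bound on $S$ is the theorem of Ivanov (2026) that every $k$-dimensional orthogonal projection of the cross-polytope has volume at most $2^k/k!$. We do not know whether $\kappa=\pi/2$ also works for asymmetric noise.

Theorems 2 and 5 together determine the worst-case regret over known inputs with $G_T=G$ up to a rescaling of $J$. For every noise density of finite information it lies between $\frac12\ln\det(I+JG/a)$ and $\frac12\ln\det(I+\pi JG/a)$. By Theorem 3, no universal constant in place of $\pi$ would make the upper bound valid online. So advance knowledge of the inputs and the horizon, which by (1) is of no use against Gaussian experts, can reduce the regret against others.

## References

- E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
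- N. Cesa-Bianchi and G. Lugosi (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* 43.
- R. B. Davies (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64.
- P. Grünwald (2007). *The Minimum Description Length Principle*. MIT Press.
- G. Ivanov (2026). The maximal volume of projections of the cross-polytope. arXiv:2607.12072.
- Z. Jia, Y. Polyanskiy and A. Rakhlin (2025). On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823.
- S. Kakade and A. Ng (2004). Online bounds for Bayesian algorithms. *NIPS*.
- S. Kakade, M. Seeger and D. Foster (2005). Worst-case bounds for Gaussian process models. *NIPS*.
- E. L. Lehmann (1988). Comparing location experiments. *Annals of Statistics* 16.
- A. Liu, R. Paes Leme and J. Schneider (2021). Optimal contextual pricing and extensions. *SODA*.
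- Z. Liu, I. Attias and D. Roy (2024). Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. *NeurIPS*.
- J. Mourtada (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- A. Rakhlin, O. Shamir and K. Sridharan (2012). Relax and randomize: from value to algorithms. *NIPS*.
- J. Rissanen (1996). Fisher information and stochastic complexity. *IEEE Transactions on Information Theory* 42.
- Yu. M. Shtarkov (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.
- J. Takeuchi and A. Barron (1998). Asymptotically minimax regret by Bayes mixtures. *ISIT*.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- C. Wu, M. Heidari, A. Grama and W. Szpankowski (2022). Precise regret bounds for log-loss via a truncated Bayesian algorithm. arXiv:2205.03728.
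- F. Zhdanov and V. Vovk (2009). Competing with Gaussian linear experts. arXiv:0910.4683.
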